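# Why the square root? Optimality and uniqueness of the square-root $F$-type test

Claude

*Autonomous unpublished manuscript*

**Abstract.** For distance-based regression, Shi, Zhang, Liu and Li proposed replacing the centered similarity matrix in the pseudo-$F$ statistic by its square root. We ask whether anything singles out this transformation. Measure the complexity $L$ of an association by the ratio of its squared kernel norm to its variance. We prove that, for every bounded distance and two equally likely groups, the square-root permutation test detects an explained variance of order $\sqrt L/n+L/n^{3/2}$. This is the minimax order, and it is attained up to a constant simultaneously for all $L\le n^{3/2}/\log\log n$. No tuning, sample splitting or condition on the response distribution is needed. Conversely, any operator monotone transformation with this property, even one depending on $n$, agrees with the square root up to bounded factors on $[1,n]$. The proof rests on the fact that each off-diagonal entry of the square root of a Gram matrix is a positive definite kernel in its two observations.

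**Keywords.** Distance-based regression, Minimax test, Operator monotone function, Permutation test, Similarity matrix.

## 1 Introduction

Distance-based regression relates a predictor to a response that enters only through pairwise distances or similarities. It goes back to McArdle and Anderson (2001) and is a routine tool in ecology, genomics and microbiome research. Its pseudo-$F$ statistic weights each principal coordinate by its eigenvalue. Shi et al. (2021) used the square roots of the eigenvalues instead. They obtained a null limit, proved consistency against fixed linear alternatives, and found more stable power in simulations. Why the exponent should be one half does not seem to have been asked.

For two groups, the pseudo-$F$ test is a version of the maximum mean discrepancy (MMD) test of Gretton et al. (2012). Reweighting its spectrum was studied by Harchaoui et al. (2007) and Balasubramanian et al. (2021). The closest power guarantees are those of Hagrass et al. (2024), Hagrass and Sriperumbudur (2026) and Li and Yuan (2026). Their tests estimate a covariance operator from separate observations, and need enough regularization for this estimate to be accurate. They adapt by searching a grid of regularization parameters, at the cost of an iterated logarithm.

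We show that, for optimality in the worst case over bounded kernels, the square root makes all of this unnecessary. The test of Shi et al. is optimal at almost all complexities at once, with no cost for adaptation. This includes complexities far above $n$, where the relevant part of the covariance operator cannot be estimated. We also show that no essentially different operator monotone transformation has this property. The benchmark rate itself is not new. For categorical responses it is the rate for closeness testing (Chan et al., 2014), and our lower bound adapts the construction of Diakonikolas and Kane (2016).

Section 2 defines the tests and the alternatives. Section 3 states the results, Section 4 applies them to two smoothness classes, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Test statistics

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbb X,\mathbb Y)$, where $\mathbb X\in[-1,1]$ and $n\ge8$. Write $x=(x_1,\dots,x_n)^\top$. The design is *balanced* if $\mathbb X=\pm1$ with equal probabilities.

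The similarity matrix is $S=(\psi(y_i,y_k))$, where $\psi(y,y')=\langle\phi(y),\phi(y')\rangle$ for a measurable map $\phi$ into a separable Hilbert space. Put $\mathbf H=I-\mathbf 1\mathbf 1^\top/n$ and $\tilde S=\mathbf HS\mathbf H$. The following assumption is in force throughout.

**Assumption 1.** $\|\phi(y)-\phi(y')\|\le1$ for all $y,y'$.

With $H_x=xx^\top/\|x\|^2$, the statistic of Shi et al. is
$$T_{sqrt}=\frac{\operatorname{tr}(H_x\tilde S^{1/2})}{\operatorname{tr}\{(I-H_x)\tilde S^{1/2}\}/(n-1)} .$$
A permutation test rejects when at most a fraction $\alpha$ of the permutations of $x$ give a value at least as large as the observed one. It has level $\alpha$ under independence of $\mathbb X$ and $\mathbb Y$.

The permutation test based on $T_{sqrt}$ is that based on $x^\top\tilde S^{1/2}x$. It is scale invariant, so the bound in Assumption 1 need not be known. For designs that are not balanced we delete the diagonal and use
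$$U_{sqrt}=\sum_{i\ne k}(\tilde S^{1/2})_{ik}(x_i-\bar x)(x_k-\bar x).$$

Let $f(y)=E(\mathbb X\mid\mathbb Y=y)-E\mathbb X$, and let $\eta^2=Ef(\mathbb Y)^2$ be the explained variance. For $L\ge1$ and $r>0$, the class $\mathcal A(L,r)$ consists of the laws for which $\eta\ge r$ and some $g=\langle w,\phi\rangle$ satisfies
$$\operatorname{var}g(\mathbb Y)=1,\qquad \|w\|^2\le L,\qquad \operatorname{corr}\{f(\mathbb Y),g(\mathbb Y)\}\ge\tfrac12 .\tag{1}$$
The law of $\mathbb Y$ and the rest of $f$ are arbitrary. The benchmark rate is
$$\delta_n(L)=\frac{\sqrt L}{n}+\frac{L}{n^{3/2}} .$$

## 3 Theoretical properties

Translating $\phi$ changes neither $\tilde S$ nor (1). For the upper bounds we therefore take $E\phi(\mathbb Y)=0$, so that $\|\phi\|\le1$. Let $K$ be the Gram matrix of these centered features $\phi_i=\phi(y_i)$. Define
$$P_t=K(K+tI)^{-1},\qquad R_t=I-P_t,\qquad A=\frac1\pi\int_0^nP_t\,\frac{dt}{\sqrt t}.$$
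The same integral over $(0,\infty)$ equals $K^{1/2}$. Hence $A^2\preceq K$, $0\le A_{ii}\le1$ and $\|A\|_F^2\le n$.

We write $M^\circ$ for a matrix $M$ with its diagonal set to zero, and $E_i$ for integration over $y_i$ alone. Also $f_i=f(y_i)$, $\mathbf f=(f_i)$, $e=x-(E\mathbb X)\mathbf 1$ and $\nu=E\{f(\mathbb Y)\phi(\mathbb Y)\}$. Positive constants $c,C$ may change from line to line.

### 3.1 The off-diagonal part of the square root

When $L\gg n$, the signal can be much smaller than the diagonal contribution $\sum_iA_{ii}f_i^2$. Positivity of the matrix $A$ is then not enough. We use a different positivity, which holds for each pair of subjects.

**Lemma 1.** *For $i\ne k$ and fixed values of the other responses, $(P_t)_{ik}$ is a positive definite kernel in $(y_i,y_k)$. Moreover, for every $g=\langle w,\phi\rangle$ with $w\neq0$,*
$$E_iE_k\{f_if_k(P_t)_{ik}\}\ \ge\ \frac{\{Efg-\eta(Eg^2)^{1/2}/t\}_+^2}{\sum_{l=1}^ng(y_l)^2+t\|w\|^2}.$$

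Recall Löwner's theorem (Bhatia, 1997, Chapter V). A continuous function $h$ on $[0,\infty)$ with $h(0)=0$ is operator monotone if and only if
$$h(\lambda)=b\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+t}\,d\mu(t)\tag{2}$$
for some $b\ge0$ and some positive measure $\mu$. Equivalently, $h$ is continuously differentiable on $(0,\infty)$ and all its matrices of divided differences $(h[\lambda_j,\lambda_l])$ are positive semidefinite. These functions are exactly the transformations that can never turn an association into a negative signal.

**Proposition 1.** *Let $h$ be continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $h(0)=0$. The inequality $E\sum_{i\ne k}f(y_i)f(y_k)h(S)_{ik}\ge0$ holds for all sample sizes $n\geq2$, bounded kernels, laws of $\mathbb Y$ and bounded functions $f$ if and only if $h$ is operator monotone.*

Each entry of $A$ depends on the whole sample, so we need to control the effect of deleting subjects. Let $A^{(j)}$ and $A^{(jl)}$ be computed without subject $j$, or without $j$ and $l$, keeping the upper limit $n$ in the integral. Put
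$$D_j=A^{(j)}-A,\qquad D_{jl}=A-A^{(j)}-A^{(l)}+A^{(jl)},$$
with the rows and columns of the deleted subjects set to zero.

**Lemma 2.** *Let $K$ be any positive semidefinite matrix with diagonal entries at most one, and let $\sigma_j(t)=t/(R_t)_{jj}$. For every $z\in\mathbb R^n$,*
$$\|D_j\|_F\le1,\qquad \sum_{j\ne l}\|D_{jl}\|_F^2\le7n,\qquad \|D_jz\|^2\le\int_0^\infty\sigma_j^{1/2}(R_t^\circ z)_j^2\,\frac{dt}t .$$

Let $\Lambda=\sum_{i\ne k}E_iE_k(f_if_kA_{ik})$, which is nonnegative by Lemma 1.

**Lemma 3.** *For an absolute constant $C$,*
$$E(e^\top A^\circ e-\Lambda)^2\le C\,(n+n^2\|\nu\|^2+n\eta^2\log\log n).$$

### 3.2 Power analysis

These lemmas give the main power bound.

**Theorem 1.** *For $\alpha,\beta\in(0,1)$ there is a constant $C$, depending only on $\alpha$ and $\beta$, with the following property. If*
$$r^2\ge C\,\delta_n(L)\,\{1+\delta_n(L)\log\log n\},$$
*then the permutation test based on $U_{sqrt}$ has power at least $1-\beta$ against every law in $\mathcal A(L,r)$. The test based on $T_{sqrt}$ has power at least $1-\beta$ against every balanced law in $\mathcal A(L,r)$.*

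The factor in braces is bounded for $L\le n^{3/2}/\log\log n$. The next theorem shows that the rate is sharp there. It also shows that an explained variance of constant order can be undetectable once $L$ is of order $n^{3/2}$.

**Theorem 2.** *Let $\alpha+\beta<1$. Suppose that, for some $c_\psi\in(0,1]$, there are arbitrarily large finite sets whose similarity matrices have smallest eigenvalue at least $c_\psi$. There is $c=c(\alpha,\beta,c_\psi)>0$ such that, if $L\ge6/c_\psi$ and $r^2\le c\min\{1,\delta_n(L)\}$, every level-$\alpha$ test has power below $1-\beta$ against some balanced law in $\mathcal A(L,r)$.*

The hypothesis holds for the *matching kernel* $\frac12 1\{y=y'\}$ on the integers. It also holds for the Gaussian kernel $\frac12\exp(-\|y-y'\|^2)$ on a whole Euclidean space, and for the linear kernel on a ball of $\ell^2$.

### 3.3 Uniqueness of the square root

By Theorem 1, $h(\lambda)=\sqrt\lambda$ satisfies the hypothesis of the next theorem.

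**Theorem 3.** *Let $\alpha+\beta<1$, let $h_n$ be nonzero functions of the form (2), and use the matching kernel. Suppose there is $C_0$ such that, for all large $n$ and all $1\le L\le8n$, the permutation test based on $x^\top h_n(\tilde S)x$ has power at least $1-\beta$ against the balanced laws in $\mathcal A(L,r)$ with $r^2=C_0\sqrt L/n$. Then there is $C_1$ such that, for all $n$,*
$$C_1^{-1}\sqrt\lambda\ \le\ \frac{h_n(\lambda)}{h_n(1)}\ \le\ C_1\sqrt\lambda,\qquad 1\le\lambda\le n .$$

This excludes the pseudo-$F$ statistic and every other power $\lambda^\gamma$ with $\gamma\in(0,1]$, $\gamma\ne1/2$. It also excludes the ridge weights $\lambda/(\lambda+t_n)$, however $t_n$ is chosen.

The reason is that $\operatorname{tr}\tilde S\le n$ leaves room for $n/\lambda$ eigenvalues of size $\lambda$. Together they contribute noise of order $h(\lambda)\sqrt{n/\lambda}$. Only the square root makes this independent of $\lambda$. For any other choice, noise at one scale can hide a detectable signal at another.

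## 4 Applications

Let $\mathcal T$ be the integral operator of the centered kernel with respect to the law of $\mathbb Y$. In both corollaries, "the test" is based on $U_{sqrt}$, or on $T_{sqrt}$ if the design is balanced.

**Corollary 1.** *Suppose $f=\mathcal T^\theta u$ with $\theta>0$ and $Eu^2\le1$. The test has power at least $1-\beta$ whenever*
$$\eta^2\ge C(\alpha,\beta,\theta)\max\{n^{-4\theta/(4\theta+1)},\ n^{-3\theta/(2\theta+1)}\}.$$

In a balanced design these are the alternatives and the separation used by Hagrass et al. (2024), who fix the group sizes. Their rate for MMD is $n^{-2\theta/(2\theta+1)}$. For $\theta>1/4$ and unrestricted eigenvalue decay, their regularized test reaches $n^{-4\theta/(4\theta+1)}$ when $\theta$ is known, and loses an iterated logarithm when it is not. Corollary 1 has no such loss. Under additional eigenvalue decay, their tuned rates can be faster than ours.

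The second application uses one fixed kernel and no bandwidth.

**Corollary 2.** *On $[0,1)^q$ let*
$$\psi(y,y')=\sum_{j\ge1}\frac{1\{y,y'\text{ lie in the same dyadic cube of side }2^{-j}\}}{2j(j+1)} .$$
*Suppose every sup-norm ball of radius $\varrho\le1$ centered in the support of $\mathbb Y$ has probability at least $c_0\varrho^d$. Suppose also that $|f(y)-f(y')|\le\|y-y'\|_\infty^s$, where $d/4<s\le1$. The test has power at least $1-\beta$ whenever $\eta\ge C(\log n/n)^{2s/(4s+d)}$, with $C=C(\alpha,\beta,c_0,d,s,q)$.*

Up to the logarithm, this is the rate of Ingster (1987) in dimension $d$, although neither $s$ nor $d$ is used by the test.

## 5 Conclusion

The square root equalizes the worst-case noise across the scales of the spectrum. This makes one untuned statistic minimax over a wide range of complexities, and it characterizes the square root among operator monotone transformations.

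The results concern one bounded predictor and bounded distances. Optimality is proved for the kernels of Theorem 2, and a tuned test can do better for a smooth kernel on a compact domain. We do not know whether the iterated logarithm in Theorem 1 is needed in the remaining range $n^{3/2}/\log\log n\ll L\lesssim n^{3/2}$.

## Appendix

### Proof of Lemma 1

Put $\Gamma=\sum_{l\ne i,k}\phi_l\otimes\phi_l$ and $u(y)=(\Gamma+t)^{-1/2}\phi(y)$, so that $\|u\|^2\le1/t$. By the Schur complement formula, the $\{i,k\}$ block of $R_t$ is the inverse of $I_2$ plus the Gram matrix of $u_i=u(y_i)$ and $u_k=u(y_k)$. Therefore
$$(P_t)_{ik}=\frac{\langle u_i,u_k\rangle}{(1+\|u_i\|^2)(1+\|u_k\|^2)-\langle u_i,u_k\rangle^2}=\sum_{p\ge0}\frac{\langle u_i,u_k\rangle^{2p+1}}{(1+\|u_i\|^2)^{p+1}(1+\|u_k\|^2)^{p+1}} .\tag{3}$$
The series converges uniformly, and each term is positive definite by the Schur product theorem. Keep only $p=0$, and apply the Cauchy–Schwarz inequality with the vector $(\Gamma+t)^{1/2}w$. With $\Gamma$ fixed, this gives
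$$E_iE_k\{f_if_k(P_t)_{ik}\}\ge\Big\|E\frac{fu}{1+\|u\|^2}\Big\|^2\ge\frac{[E\{fg/(1+\|u\|^2)\}]^2}{\langle w,(\Gamma+t)w\rangle}.$$
The last expectation differs from $Efg$ by at most $E|fg|/t\le\eta(Eg^2)^{1/2}/t$. Finally, $\langle w,\Gamma w\rangle\le\sum_lg(y_l)^2$. ∎

### Proof of Proposition 1

Expansion (3) holds for every bounded kernel, so (2) gives sufficiency.

Conversely, fix $\lambda_1,\dots,\lambda_p>0$ and $z\in\mathbb R^p$. Let $\mathbb Y=(J,M)$ be uniform on $\{1,\dots,p\}\times\{1,\dots,N\}$. Take $n=2$, $f(\mathbb Y)=z_J$ and $\psi(y,y')=\lambda_{J(y)}1\{y=y'\}+\epsilon$. If $y_1\ne y_2$, then $h(S)_{12}$ is $\epsilon$ times the divided difference of $h$ at the two eigenvalues of $S$. Let $N\to\infty$, divide by $\epsilon$, and let $\epsilon\downarrow0$. We obtain $\sum_{j,l}z_jz_l\,h[\lambda_j,\lambda_l]\ge0$, and Löwner's theorem applies. ∎

### Proof of Lemma 2

Write $R=R_t$. Let $k_j$ be column $j$ of $K$ without its diagonal entry, and let $\gamma_j=(K^{(j)}+t)^{-1}k_j$. Block inversion gives
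$$\sigma_j=t+c_j(t),\qquad c_j(t)=K_{jj}-k_j^\top\gamma_j\in[0,1],\qquad (R_{ij})_{i\ne j}=-R_{jj}\gamma_j .\tag{4}$$
Put $a_j=(R_{ij})_{i\ne j}/\sqrt{R_{jj}}$ and $\vartheta_j=\|a_j\|^2$. From $R^2\preceq R$ we get $\vartheta_j\le(P_t)_{jj}\le1$. Since $c_j'=\|\gamma_j\|^2$, we also have $\vartheta_j=tc_j'/\sigma_j$. Hence
$$\int_0^\infty\vartheta_j\sigma_j^{1/2}\,\frac{dt}t=\int_0^\infty\frac{c_j'\,dt}{\sqrt{t+c_j}}\le\int_0^1\frac{dc}{\sqrt c}=2.\tag{5}$$

On the indices other than $j$, block inversion also gives $P_t^{(j)}-P_t=a_ja_j^\top$. Thus
$$\|D_j\|_F\le\frac1\pi\int_0^\infty(P_t)_{jj}\frac{dt}{\sqrt t}=(K^{1/2})_{jj}\le1,\qquad \pi\|D_jz\|\le\int_0^\infty\sqrt{\vartheta_j\sigma_j}\,|(R^\circ z)_j|\,\frac{dt}t .$$
The first claim is proved. The third follows from the Cauchy–Schwarz inequality and (5).

For the second, let $\rho_{jl}=R_{jl}/\sqrt{R_{jj}R_{ll}}$. Let $\hat a_j,\hat\vartheta_j,\hat\sigma_j$ be the quantities above, computed without subject $l$. The identity $R^{(l)}_{ij}=R_{ij}-R_{il}R_{lj}/R_{ll}$ shows that $\hat\sigma_j=\sigma_j/(1-\rho_{jl}^2)\ge\sigma_j$. It also shows that, on the indices outside $\{j,l\}$,
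$$a_j=(1-\rho_{jl}^2)^{1/2}\hat a_j+\rho_{jl}a_l .$$
On these indices $\|a_j-\hat a_j\|\le2|\rho_{jl}|$, and so
$$\|a_ja_j^\top-\hat a_j\hat a_j^\top\|_F\le2|\rho_{jl}|(\vartheta_j^{1/2}+\hat\vartheta_j^{1/2}).$$
Integrating, and using (5) with and without subject $l$,
$$\pi^2\|D_{jl}\|_F^2\le8\int_0^\infty\frac{\rho_{jl}^2}{\sigma_j^{1/2}}dt\int_0^\infty(\vartheta_j+\hat\vartheta_j)\sigma_j^{1/2}\frac{dt}t\le32\int_0^\infty\frac{\rho_{jl}^2}{\sigma_j^{1/2}}dt .$$
By Young's inequality, $\sigma_j^{1/2}\sigma_l\le(\sigma_j^{3/2}+2\sigma_l^{3/2})/3$. The symmetry of $R$ therefore yields
$$\sum_{j\ne l}\frac{\rho_{jl}^2}{\sigma_j^{1/2}}=\frac1{t^2}\sum_{j\ne l}R_{jl}^2\sigma_j^{1/2}\sigma_l\le\frac1{t^2}\sum_{j\ne l}R_{jl}^2\sigma_j^{3/2}=\frac1t\sum_j\vartheta_j\sigma_j^{1/2}.$$
Using (5) once more, $\sum_{j\ne l}\|D_{jl}\|_F^2\le64n/\pi^2<7n$. ∎

### Proof of Lemma 3

We have $|f|\le2$, $E\,\mathbf f^\top K\mathbf f\le n+n^2\|\nu\|^2$ and $\|A^\circ\mathbf f\|^2\le2\mathbf f^\top K\mathbf f+2\|\mathbf f\|^2$. Given the responses, the entries of $e-\mathbf f$ are independent and centered, with variances at most one. Hence
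$$E(e^\top A^\circ e-\mathbf f^\top A^\circ\mathbf f)^2\le4E\|A^\circ\mathbf f\|^2+2n ,$$
and it remains to treat $\mathbf f^\top A^\circ\mathbf f-\Lambda$.

*Step 1: reduction to deletions.* We use a standard projection argument of Efron–Stein type. The operators $Q_i=1-E_i$ are commuting orthogonal projections in $L^2$. Put $Q_I=\prod_{i\in I}Q_i$. For variables $\zeta_I$ indexed by the sets of a given size, $\langle Q_I\zeta_I,Q_J\zeta_J\rangle=\langle Q_{I\cup J}\zeta_I,Q_{I\cup J}\zeta_J\rangle$. Therefore
$$\Big\|\sum_IQ_I\zeta_I\Big\|_2^2\le\sum_{I,J}\|Q_{J\setminus I}\zeta_I\|_2^2 .\tag{6}$$
Since $1-E_iE_k=Q_i+Q_k-Q_iQ_k$,
$$\mathbf f^\top A^\circ\mathbf f-\Lambda=2\sum_iQ_i\{f_i(A^\circ\mathbf f)_i\}-\sum_{i\ne k}Q_iQ_k(f_if_kA_{ik}).$$
The operator $Q_j$ annihilates anything computed without subject $j$. For distinct indices, this gives
$$Q_j\{f_i(A^\circ\mathbf f)_i\}=Q_j\{f_iA_{ij}f_j-f_i(D_j^\circ\mathbf f)_i\},$$
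$$Q_j(f_if_kA_{ik})=-Q_j\{f_if_k(D_j)_{ik}\},\qquad Q_jQ_l(f_if_kA_{ik})=Q_jQ_l\{f_if_k(D_{jl})_{ik}\}.$$
Apply (6) to singletons and to pairs, and then Lemma 2. With $b=R_t^\circ\mathbf f$,
$$E(\mathbf f^\top A^\circ\mathbf f-\Lambda)^2\le C\Big\{n+n^2\|\nu\|^2+\int_0^\infty\sum_jE(\sigma_j^{1/2}b_j^2)\frac{dt}t\Big\}.\tag{7}$$
For $t\ge1$ we have $\sigma_j\le2t$. Also $P_t^2\preceq P_t\preceq K/t$, so $\|b\|^2\le2(\mathbf f^\top K\mathbf f+\|\mathbf f\|^2)/t$. This range of the integral contributes at most $C(n+n^2\|\nu\|^2)$.

*Step 2: a covariance bound.* We use Theorem 7.7.1 of Tropp (2015). It concerns independent centered symmetric matrices $Z_i$ with $\lambda_{\max}(Z_i)\le\kappa$ and $\sum EZ_i^2\preceq V$. With $v=\|V\|$ and $z\ge\sqrt v+\kappa/3$, it states that
$$P\Big\{\lambda_{\max}\Big(\sum Z_i\Big)\ge z\Big\}\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{z^2/2}{v+\kappa z/3}\Big).$$

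Let $\Sigma=E\phi\otimes\phi$, $\Gamma=\sum_{i\ne j}\phi_i\otimes\phi_i$ and $\ell=50\log n$. For $i\ne j$ put $\xi_i=\{(n-1)\Sigma+\ell\}^{-1/2}\phi_i$ and $Z_i=E\xi_i\otimes\xi_i-\xi_i\otimes\xi_i$. Then $\|\xi_i\|^2\le1/\ell$, and $\sum EZ_i^2$ has norm at most $1/\ell$ and trace at most $(n-1)/\ell^2$. Raising its top eigenvalue to $1/\ell$, we may take $\kappa=v=1/\ell$ and $\operatorname{tr}V/v\le n$. The choice $z=1/2$ shows that
$$(n-1)\Sigma\preceq2\Gamma+\ell\tag{8}$$
fails with probability at most $4ne^{-3\ell/28}\le n^{-2}$. The bound is free of the dimension, so it extends to a separable Hilbert space by increasing finite-rank projections.

*Step 3: the range $t\le1$.* By (4), $\sigma_jb_j=-t\langle\hat w,\phi_j\rangle$, where $\hat w=(\Gamma+t)^{-1}\sum_{i\ne j}f_i\phi_i$. This vector is independent of $y_j$ and satisfies $\langle\hat w,(\Gamma+t)\hat w\rangle\le\sum_{i\ne j}f_i^2$.

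On the event (8), we have $(n-1)\langle\hat w,\Sigma\hat w\rangle\le(\ell/t)\sum_{i\ne j}f_i^2$. Off this event, $\langle\hat w,\Sigma\hat w\rangle\le4n/t$. With $\bar\eta^2=\eta^2+1/n$, it follows that
$$E\sigma_j^2b_j^2\le C\bar\eta^2\,t\log n .$$
Moreover $\|R_t^\circ\|\le1$, so exchangeability gives $Eb_j^2\le\eta^2$. By $\sigma_j\le2$ and Hölder's inequality,
$$E\sigma_j^{1/2}b_j^2\le\min\big\{\sqrt2\,\eta^2,\ (E\sigma_j^2b_j^2)^{1/4}(Eb_j^2)^{3/4}\big\}\le C\bar\eta^2\min\{1,(t\log n)^{1/4}\}.$$
The integral of the last minimum against $dt/t$ over $(0,1]$ is $4+\log\log n$. Substitution in (7) completes the proof. ∎

### Proof of Theorem 1

Constants in this proof depend only on $\alpha$ and $\beta$. Put $B=\tilde S^{1/2}$. By Assumption 1, $\tilde S_{ii}\le1$. Thus $0\le B_{ii}\le1$ and $\|B\|_F^2\le n$, and also $B\mathbf 1=0$.

*Step 1: the critical value.* Let $z$ be a uniform permutation of $x-\bar x\mathbf 1$. Its entries are bounded and sum to zero, so, given the data, $|Ez_1^2z_2z_3|\le C/n$ and $|Ez_1z_2z_3z_4|\le C/n^2$. Hence
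$$E(z^\top B^\circ z)^2\le C\Big\{\|B\|_F^2+\frac1n\sum_i\Big(\sum_k|B_{ik}|\Big)^2+\frac1{n^2}\Big(\sum_{i,k}|B_{ik}|\Big)^2\Big\}\le Cn .$$
In a balanced design, $|x^\top Bx-\operatorname{tr}B-U_{sqrt}|\le3n|\bar e|$ for $x$ and for each of its permutations. By Markov's inequality, either test rejects when $U_{sqrt}>C\sqrt n+6n|\bar e|$. In every design, $U_{sqrt}\ge e^\top B^\circ e-6n|\bar e|$.

*Step 2: removal of the centering.* Let $\tilde P_t=\tilde S(\tilde S+t)^{-1}$ and $v_t=R_t\mathbf 1/(\mathbf 1^\top R_t\mathbf 1)^{1/2}$, so that $\|v_t\|\le1$. The symmetric matrix $M=R_t-v_tv_t^\top$ satisfies $M\mathbf 1=0$ and $\mathbf H(K+t)M=t\mathbf H$. It therefore equals $\mathbf H-\tilde P_t$, which means that
$$\tilde P_t=P_t-\mathbf 1\mathbf 1^\top/n+v_tv_t^\top .\tag{9}$$
As $|e_i|\le2$, we get $e^\top\tilde P_t^\circ e\ge e^\top P_t^\circ e-n\bar e^2-4$. We use this for $t\le n$. For $t>n$ we use $e^\top\tilde P_t^\circ e\ge-4\operatorname{tr}\tilde P_t\ge-4n/t$. Integrating against $dt/(\pi\sqrt t)$ and applying Step 1, we find that the tests reject whenever
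$$e^\top A^\circ e>C\sqrt n\,(1+n\bar e^2).\tag{10}$$

*Step 3: the signal.* If $\nu\ne0$, apply Lemma 1 with $w=\nu/\|\nu\|$ on $[n/2,n]$, and use nonnegativity for the other $t$. This gives $\Lambda\ge cn^{3/2}(\|\nu\|-2/n)_+^2$. So in all cases
$$n\|\nu\|\le2+Cn^{1/4}\Lambda^{1/2}.\tag{11}$$

Now take $g$ from (1). With probability at least $1-\beta$, three bounds hold together: $n\bar e^2\le3/\beta$, $\sum_lg(y_l)^2\le3n/\beta$, and the Chebyshev bound from Lemma 3. By (11) and the arithmetic–geometric mean inequality, the last one implies
$$e^\top A^\circ e\ge\Lambda/2-C\sqrt n\,\{1+\eta(\log\log n)^{1/2}\}.$$
Let $t_0=\max(8,n/L)\le n$. On $[t_0/2,t_0]$, the numerator in Lemma 1 is at least $\eta^2/16$ and the denominator is at most $Ct_0L$. Hence
$$\Lambda\ge\frac{c\,n^2\eta^2}{L\sqrt{t_0}}\ge\frac{c\sqrt n\,\eta^2}{\delta_n(L)} .$$
Thus (10) holds once $\eta^2\ge C\delta_n(L)\{1+\eta(\log\log n)^{1/2}\}$. This follows from the hypothesis when its constant is large enough. ∎

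### Proof of Theorem 2

Let $N=\lfloor c_\psi L/6\rfloor$. Choose $2N$ points as in the hypothesis and label them $(a,\pm)$, $a\le N$. Put $\tau=(1-\alpha-\beta)/4$ and $\epsilon=3r$, which is at most one if $c\le1/9$. Let $m=Mn$, where $M=M(\tau)$ is so large that $1/m\le\tau$ and $P\{\mathrm{Poisson}(m)<n\}\le\tau$. Set $\lambda=m/N$.

*The priors.* If $\lambda\le1/4$, declare each $a$ *heavy* independently with probability $\lambda$, and *light* otherwise. If $\lambda>1/4$, all $a$ are light. Let $\mu_a=1$ for heavy $a$ and $\mu_a=\lambda$ for light $a$, and put $W=\sum_a\mu_a\ge m$. Give $(a,\pm)$ probability $\mu_a/(2W)$.

Under the null, $\mathbb X$ is an independent fair sign. Under the alternative, it is a sign with $f(a,\pm)=\pm\epsilon\omega_a$ for light $a$ and $f=0$ for heavy $a$. Here the $\omega_a$ are independent fair signs. All these laws are balanced.

With probability at least $1-\tau$, at most $2m$ indices are heavy. In that case at least $N/2$ are light and $W\le3m$. Then $\eta^2\ge\epsilon^2/6\ge r^2$, and each light point has mass at least $1/(6N)$. The minimum-norm interpolant of $f$ has squared norm at most $c_\psi^{-1}\sum f(a,\pm)^2\le L\eta^2$. So the law belongs to $\mathcal A(L,r)$.

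*The distance between the mixtures.* Draw a sample of size $\mathrm{Poisson}(W)$. Under either mixture, the data for different $a$ are independent, and the responses have the same law under both. Let $p_k$ be the probability that $a$ is light given that it has $k$ observations. Given $k$, the likelihood ratio for $a$ has null second moment $1+p_k^2d_k$, where
$$d_k=\tfrac12\{(1+\epsilon^2)^k+(1-\epsilon^2)^k\}-1 .$$

If $\lambda>1/4$, the average over $k$ is $\cosh(\lambda\epsilon^2)\le\exp(\lambda^2\epsilon^4/2)$. If $\lambda\le1/4$, we use $P(k)p_k\le\lambda^k/k!$, $p_k\le e\lambda^{k-1}$, $d_0=d_1=0$ and $d_k\le2^k\epsilon^4$. The average is then at most $1+C\lambda^3\epsilon^4$. In both cases the chi-squared divergence of the mixtures is at most
$$\exp\{CN\epsilon^4\min(\lambda^2,\lambda^3)\}-1\le\exp\{C'r^4/\delta_n(L)^2\}-1 ,$$
where $C'$ depends only on $\tau$ and $c_\psi$. For small $c$, their total variation distance is therefore at most $\tau$.

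Apply a level-$\alpha$ test to the first $n$ observations, accepting if there are fewer. If its power were at least $1-\beta$ throughout the class, its rejection probabilities under the two mixtures would differ by at least $1-\beta-2\tau-\alpha=2\tau$. This is impossible. ∎

### Proof of Theorem 3

Write $h=h_n$. It is increasing and concave, so $h(u\lambda)\le\max(1,u)h(\lambda)$. Put $s(N)=\sqrt N\,h(n/N)$ for integers $1\le N\le n$. Consecutive points $n/N$ differ by a factor of at most two, so it suffices to show that $\max s/\min s$ is bounded.

Suppose instead that $s(N_1)/s(N_2)\to0$ along a subsequence. Since $s(N')\ge(N/N')^{1/2}s(N)$ for $N'\ge N$, we may enlarge $N_2$ slowly and assume also that $N_2\to\infty$.

*The alternatives.* For $p=1,2$, let part $p$ consist of $2N_p$ points of mass $1/(4N_p)$. Take a balanced design with $f=0$ on part 2. Divide part 1 into pairs, and on each pair let $f$ take the values $\epsilon$ and $-\epsilon$ in an independently chosen random order. Here $\epsilon^2=2C_0\sqrt{8N_1}/n$. Each such law lies in $\mathcal A(8N_1,\epsilon/\sqrt2)$. We show that the power, averaged over the orders, is at most $\alpha+o(1)$.

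Let $n_a$ be the count at the point $a$, and put $G_a=n_a^{-1/2}\sum_{y_i=a}x_i$. Then $x^\top h(S)x-\operatorname{tr}h(S)=W_1(x)+W_2(x)$, where
$$W_p(x)=\sum_{a\text{ in part }p,\ n_a>0}h(n_a/2)(G_a^2-1).$$
In part $p$, the variables $n_aN_p/n$ have bounded moments of every order, and $h(n_a/2)\le(1+n_aN_p/n)h(n/N_p)$. In particular, the largest count in part $p$ is $O_P(nN_p^{-2/3})$. Let $x^*$ be a uniform permutation of $x$.

*The centering is negligible.* Identity (9) also holds with $S$ in place of $K$. So the two ridge matrices differ by a matrix of rank at most two, and both lie between $0$ and $\|S\|(\|S\|+t)^{-1}I$. Likewise, $\tilde S-S$ has rank at most two and norm at most $\|S\|$. By (2), the nuclear norm of $h(\tilde S)-h(S)$ is at most
$$2h(\|S\|)=O_P\{s(N_1)+N_2^{-1/6}s(N_2)\}=o_P\{s(N_2)\}.$$
Given the responses, $Exx^\top$ has norm at most $1+2\epsilon^2\max_{a\text{ in part }1}n_a=O_P(1)$. Given the data, $Ex^*x^{*\top}$ has norm at most $2+n\bar x^2=O_P(1)$. Replacing $h(\tilde S)$ by $h(S)$ thus changes the quadratic forms at $x$ and $x^*$ by $o_P\{s(N_2)\}$.

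*Part 1 is negligible.* Given the responses and the orders, the variables $G_a^2-1$ are independent. Their means lie in $[0,n_a\epsilon^2]$ and their variances are at most $C(1+n_a\epsilon^2)$. As $n\epsilon^2=O(\sqrt{N_1})$, we obtain $W_1(x)=O_P\{s(N_1)\}$.

Given the data, the restriction of $x^*$ to either part has a density with respect to independent fair signs. This density is a ratio of two binomial point probabilities. Its supremum is $O_P(1)$, because $n\bar x^2=O_P(1)$ and each part contains at least $n/3$ subjects with probability tending to one. The preceding moment bounds, with $\epsilon=0$, now give $W_1(x^*)=O_P\{s(N_1)\}$.

*Part 2 is spread out.* In part 2, the events $\{n_a\ge\max(2,n/(8N_2))\}$ have probability bounded below and are negatively correlated. So a positive fraction of them occur with probability tending to one.

For independent fair signs, $W_2$ then has conditional variance at least $c\,s(N_2)^2$. The fourth moments of its independent terms sum to $O_P\{s(N_2)^4/N_2\}$. Lyapunov's central limit theorem and the density bound imply that, for every sequence $d_n\to0$,
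$$P\{|W_2(x^*)-W_2(x)|\le d_n\,s(N_2)\}\to0 .$$

Consequently, the permutation $p$-values of $x^\top h(\tilde S)x$ and $W_2(x)$ differ by $o_P(1)$. The statistic $W_2$ is unchanged if part 1 is merged into a single point, and the merged response is independent of $\mathbb X$. Its $p$-value is therefore stochastically at least uniform. The average power is at most $\alpha+o(1)$, which contradicts $\alpha<1-\beta$. ∎

### Proof of Corollary 1

Let $\epsilon_n$ be the maximum in the statement and put $L=\epsilon_n^{-1/(2\theta)}$. Then $\delta_n(L)\le2\epsilon_n$, and $\epsilon_n\log\log n$ is bounded.

Let $g$ be the projection of $f$ on the eigenspaces of $\mathcal T$ with eigenvalues at least $1/L$. Then $g=\langle w,\phi\rangle$ with $\|w\|^2\le L\,Eg^2$. Also $E(f-g)^2\le\epsilon_n\le\eta^2/4$ when $C\ge4$. So $g$ satisfies (1) after normalization, and Theorem 1 applies. ∎

### Proof of Corollary 2

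Let $\epsilon_n=(\log n/n)^{2s/(4s+d)}$, and assume $\eta\ge2\epsilon_n$. Let $j$ be the least integer with $2^{-js}\le\epsilon_n$. In each dyadic cube $Q$ of side $2^{-j}$ that meets the support, choose a support point $y_Q$, and put $g=f(y_Q)$ on $Q$. Then $|f-g|\le\eta/2$ almost surely. So $g$ has standard deviation at least $\eta/2$ and correlation at least $1/2$ with $f$.

The balls of radius $2^{-j}$ about the points $y_Q$ have overlap bounded in terms of $q$. On each ball, $f(y_Q)^2\le2f^2+\eta^2/2$. Integrating and summing gives $\sum_Qf(y_Q)^2\le C2^{jd}\eta^2$. The squared kernel norm of $g$ is at most $2j(j+1)$ times this sum. Hence (1) holds with $L=C\epsilon_n^{-d/s}\log^2n$. As $4s>d$, we have $L=O(n)$ and $\delta_n(L)=O(\epsilon_n^2)$, and Theorem 1 applies. ∎
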